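# Junta Distributions with an Unknown Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Aliakbarpour, Blais, and Rubinfeld (2016) call a distribution $\mathcal D$ on $\mathcal X^n$ a *$k$-junta* with respect to a reference distribution $\mathcal U$ when $k$ features account for the whole difference between them. Their algorithms take $\mathcal U$ to be uniform on the Boolean cube. We study how far their results extend when $\mathcal U$ is arbitrary and is seen only through samples.

Let $m=|\mathcal X|^k$ and $\ell=\ln\binom nk$. Given that $\mathcal D$ is a $k$-junta, we want $k$ features on which the junta condition holds after each distribution is changed by at most $\epsilon$ in total variation. For $n\ge128k$ and $\epsilon$ below an absolute constant, this takes
$$\Theta\left(\min\left\{\frac{m^{6/7}\ell^{1/7}}{\epsilon^{8/7}},\ \frac{m^{7/8}\ell^{1/8}}{\epsilon}\right\}+\frac{\sqrt{m\ell}+\ell}{\epsilon^2}\right)$$
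samples. We also show that, for small constant $\epsilon$ and $k<n$, testing the junta property on $\{0,1\}^n$ takes $2^{2n/3}+2^{(2n+4k)/7}$ samples, up to a factor $O(n)$.

**Keywords:** Junta distributions, Feature selection, Property testing, Lower bounds

## 1. Introduction

When two populations differ, one often wants to know which features are responsible (see, e.g., Kulinski et al. (2020)). Comparing the features one at a time does not answer this, because a change in one feature moves every feature correlated with it. Aliakbarpour et al. (2016) gave a definition that separates the two effects. We state it in an equivalent form. Throughout, $\mathcal X$ is finite with $|\mathcal X|\ge2$, the support of $\mathcal D$ lies in that of $\mathcal U$, and $x^{(J)}$ is the restriction of $x$ to $J\subseteq[n]$.

**Definition 1 (Junta distributions)** *$\mathcal D$ is a* junta on $J$ with respect to $\mathcal U$ *if $\mathcal D(x)=\rho(x^{(J)})\,\mathcal U(x)$ for some function $\rho$ and all $x\in\mathcal X^n$. It is a* $k$-junta *if this holds for a set $J$ of size at most $k$.*

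For example, suppose that under $\mathcal U$ the bit $x_1$ is fair and the other bits are noisy copies of it. Conditioning on $x_1=1$ changes all $n$ marginals, yet produces a 1-junta.

Aliakbarpour et al. (2016) learn and test juntas with respect to the uniform distribution on $\{0,1\}^n$, and ask for extensions to other references and alphabets. We consider the version that arises when two data sets are compared: both distributions are unknown, and the algorithm draws independent samples from each.

### 1.1. Finding the relevant features

The main step of their learner is to find a set on which $\mathcal D$ is close to a junta. This task still makes sense when $\mathcal U$ is too complicated to learn.

**Definition 2 (Selectors)** *A set $J$ is* $\epsilon$-valid *if there are $\mathcal D',\mathcal U'$ with $\mathrm{d_{TV}}(\mathcal D,\mathcal D')\le\epsilon$ and $\mathrm{d_{TV}}(\mathcal U,\mathcal U')\le\epsilon$ such that $\mathcal D'$ is a junta on $J$ with respect to $\mathcal U'$. It is* strictly $\epsilon$-valid *if one can take $\mathcal U'=\mathcal U$. An* $\epsilon$-selector *outputs a set of size at most $k$ that is $\epsilon$-valid with probability at least $2/3$ whenever $\mathcal D$ is a $k$-junta with respect to $\mathcal U$.*

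Strict validity needs an overlap assumption. Let $\mathcal D$ be the point mass at $11$, and let $\mathcal U$ put mass $1-2\gamma$ on $00$, mass $\gamma$ on $11$, and mass $\gamma$ on one of $01$ and $10$. Finding the strictly $\frac13$-valid singleton then takes $\Omega(1/\gamma)$ samples.

Define
$$\mathcal S(m,\ell,\epsilon)=\min\left\{\frac{m^{6/7}\ell^{1/7}}{\epsilon^{8/7}},\ \frac{m^{7/8}\ell^{1/8}}{\epsilon}\right\}+\frac{\sqrt{m\ell}+\ell}{\epsilon^2}.$$
Our lower bound applies even to selectors that may return more than $k$ features.

**Theorem 3** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $1\le k\le K\le n/128$. An $\epsilon$-selector that is allowed to output $K$ features needs $\Omega\big(\mathcal S(|\mathcal X|^k,\,k\ln(n/K),\,\epsilon)\big)$ samples, even if $\frac12\mathcal U\le\mathcal D\le2\,\mathcal U$.*

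**Theorem 4** *Let $0<\epsilon\le1$, $1\le k<n$, and $\ell=\ln\binom nk$. There is an $\epsilon$-selector that uses $s=O\big(\mathcal S(|\mathcal X|^k,\ell,\epsilon)\big)$ samples and $O\big(\binom nk\ell^2ks\log s\big)$ arithmetic operations and comparisons. If $\mathcal D\le\kappa\,\mathcal U$, its output is strictly $\kappa\epsilon$-valid with probability at least $2/3$.*

For $n\ge128k$ and $\epsilon\le\epsilon_0$, the two bounds match up to an absolute constant. In the same range they settle the strict problem for each fixed $\kappa\ge2$. On the Boolean cube, the dependence on the domain size $2^k$ at constant $\epsilon$ is $2^{6k/7}$.

For the uniform reference, the original learning bound of $O(2^{2k}k\log n/\epsilon^4)$ was improved to $O(2^kk\log n/\epsilon^2)$ by Bao and Escudero Gutiérrez (2024), and to near-optimality by Beretta (2025). Chen et al. (2021) find the relevant features using subcube conditioning. For unknown references, the methods we know of learn a model on each candidate set or estimate a conditional entropy (Wu and Yang (2016); Gao and Aragam (2021)). With $m=|\mathcal X|^k$, they use at least $m^{1-o(1)}$ samples. To our knowledge, Theorem 4 is the first bound polynomially smaller than $m$.

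Our proofs also apply to distribution-free feature selection with a noisy binary label whose conditional law depends on $k$ features. For *noiseless* labels on the Boolean cube, Beretta, Harms, and Koch (2026) obtained the tight bound $\Theta((\sqrt{2^k\ell}+\ell)/\epsilon)$. Noise therefore moves the exponent from $1/2$ to $6/7$.

The closest technical work is that of Canonne et al. (2018). They show that testing whether two bits are independent given an $m$-valued variable takes $\Theta(\mathcal S(m,1,\epsilon))$ samples. Our lower bound borrows their idea of matching three moments and hiding the fourth behind heavy elements, which builds on Diakonikolas and Kane (2016). We give a form of this construction in which the dependent bit hides among arbitrarily many others. We then pack $\lceil k/2\rceil$ independent searches into one $k$-junta, at a constant loss in $m$.

Their tester does not give our upper bound. To check a candidate set against a disjoint rival it would use about $m^{4/3}$ samples. We exploit the fact that a comparison matters only when one of the two sets is correct. Four samples then carry a signal: the middle two agree on the candidate, and each agrees with one outer sample on the rival. There are about $s^4/m^3$ such paths, against noise of order $\sqrt{s\ell}$.

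### 1.2. Testing junta distributions

An *$\epsilon$-tester* accepts if $\mathcal D$ is a $k$-junta with respect to $\mathcal U$ and rejects if no set of size $k$ is $\epsilon$-valid, each with probability at least $2/3$. For the uniform reference and constant $\epsilon$, the analysis in Section 3 of Aliakbarpour et al. (2016) gives $\tilde O(2^{n/2}+2^k)$ samples. With an unknown reference, the exponent is at least $2n/3$, and it begins to depend on $k$ at $k=2n/3$.

**Theorem 5** *Let $\mathcal X=\{0,1\}$ and $0\le k<n$, and let $\epsilon>0$ be a sufficiently small constant. Every $\epsilon$-tester needs $\Omega(2^{2n/3}+2^{(2n+4k)/7})$ samples, and $O(n)$ times this number suffices.*

The upper bound follows from Canonne et al. (2018). The first term of the lower bound adapts the usual hard instance for closeness testing (Batu et al. (2000); Diakonikolas and Kane (2016)). Our contribution is the second term. Canonne et al. (2018) and Seyfried et al. (2025) give related lower bounds for conditional independence testing in several regimes of alphabet sizes.

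### 1.3. Future directions

Theorem 3 does not cover $k<n<128k$. We also leave open the optimal dependence on $\kappa$ for strict validity, the factor $n$ in Theorem 5, and the dependence of testing on $\epsilon$.

### 1.4. Organization

Section 2 proves Theorem 4, and Section 3 proves the upper bound in Theorem 5. All lower bounds are in Section 4. Two lemmas from Section 2 are proved in the appendices.

## 2. Finding the relevant features

A *labelled example* $(x,b)$ is obtained by choosing a fair sign $b$ and drawing $x$ from $\mathcal D$ if $b=1$ and from $\mathcal U$ otherwise. Let $\mu=(\mathcal D+\mathcal U)/2$ and $\theta(x)=\mathrm E[b\mid x]$, so that
$$\mathcal D=(1+\theta)\mu,\qquad \mathcal U=(1-\theta)\mu.\tag{1}$$
Then $\mathcal D$ is a junta on $J$ exactly when $\theta$ is a function of $x^{(J)}$ on the support of $\mu$. With expectations over $x\sim\mu$, put
$$\theta_J=\mathrm E[\theta\mid x^{(J)}],\qquad\Delta(J)=\mathrm E|\theta-\theta_J|.$$

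**Lemma 6** *(a) If $\Delta(J)\le\epsilon$, then $J$ is $\epsilon$-valid. If also $\mathcal D\le\kappa\,\mathcal U$, then $J$ is strictly $\kappa\epsilon$-valid.*

*(b) Suppose the law of $(x,b)$ is within total variation distance $\epsilon$ of a law under which $b$ is independent of $x$ given $x^{(J)}$. This holds in particular if $J$ is $\epsilon$-valid. Then $\mathrm E|\theta-h|\le4\epsilon$ for some function $h$ of $x^{(J)}$, and $\Delta(J)\le8\epsilon$.*

**Proof** (a) The distributions $\mathcal D'=(1+\theta_J)\mu$ and $\mathcal U'=(1-\theta_J)\mu$ are at distance $\Delta(J)/2$ from $\mathcal D$ and $\mathcal U$. They satisfy $\mathcal D'=\rho\,\mathcal U'$, where $\rho$ is the ratio of the marginals of $\mathcal D$ and $\mathcal U$ on $J$. If $\mathcal D\le\kappa\,\mathcal U$, then $\rho\le\kappa$. So the distribution $\rho\,\mathcal U$ is within $(1+\kappa)\Delta(J)/2\le\kappa\epsilon$ of $\mathcal D$.

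(b) Call the two laws $P$ and $P'$. Let $h=\mathrm E_{P'}[b\mid x^{(J)}]$, taken to be $0$ where undefined. Then
$$(1-h)P(x,1)-(1+h)P(x,-1)=(\theta-h)\mu,$$
and the left side vanishes when $P'$ replaces $P$. Hence $\mathrm E|\theta-h|\le2\|P-P'\|_1\le4\epsilon$. Finally, $\mathrm E|\theta_J-h|\le\mathrm E|\theta-h|$ by Jensen's inequality. ■

Set $m=|\mathcal X|^k$, $\ell=\ln\binom nk$, $L=\ell+6$, and $s=C\,\mathcal S(m,L,\epsilon)$, where $C$ is a large absolute constant. A *$J$-class* is a maximal set of examples that agree on $J$.

**Algorithm 1** Does the rival $J'$ defeat the candidate $J$?

1. List each $J'$-class in order of arrival. Call the examples in odd positions *training* examples. Let $Q$ be the set of all examples in even positions.
2. For $i\in Q$, let $\hat\theta_i$ be the mean label of the training examples in the $J'$-class of $i$.
3. Let $\Pi$ be the orthogonal projection on $\mathbb R^Q$ that subtracts from each entry the mean over its $J$-class within $Q$. Put $f=\Pi\hat\theta$.
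4. Declare that $J'$ *defeats* $J$ if $\sum_{i\in Q}f_ib_i>\sqrt{2L}\,\|f\|_2$.

**Algorithm 2** An $\epsilon$-selector

1. Draw $N\sim\mathrm{Poi}(s)$, and fail if $N>2s$. Draw $N$ labelled examples, to be used in all calls to Algorithm 1.
2. Let $\mathcal C$ be the family of all $k$-subsets of $[n]$.
3. Repeat the following, and fail if $\mathcal C$ becomes empty.
   - Draw $\lceil C\ell\rceil$ members of $\mathcal C$ uniformly and independently.
   - Among all $k$-subsets of $[n]$, find the set $J'$ that defeats the most draws.
   - If $J'$ defeats fewer than $|\mathcal C|/40$ members of $\mathcal C$, return a uniformly random member of $\mathcal C$. Otherwise delete the members it defeats.

Fitting a predictor on one part of a sample and correlating it with residuals on another is also the idea behind the projected covariance measure of Lundborg et al. (2024). Here the split is made inside each class, which the analysis needs. Sampling candidates to find a rival that eliminates many of them is an idea from hypothesis selection (see Aliakbarpour et al. (2025)).

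Theorem 4 follows from Lemma 6(a) and the next result, which does not require balanced labels.

**Theorem 7** *Suppose that $\theta$ is a function of $x^{(J^*)}$, where $|J^*|=k$. With probability at least $9/10$, Algorithm 2 returns a set $J$ with $\Delta(J)\le\epsilon$. It performs $O\big(\binom nk\ell^2ks\log s\big)$ operations.*

**Proof** We also write $\theta$ and $b$ for the vectors $(\theta(x_i))_{i\in Q}$ and $(b_i)_{i\in Q}$. For the comparison with candidate $J$ and rival $J^*$, define the *signal* $\Sigma_J=\|\Pi\theta\|_2^2$. The argument has three steps.

- **Step 1.** The set $J^*$ is unlikely to be defeated.
- **Step 2.** The set $J^*$ is likely to defeat a candidate with a large signal.
- **Step 3.** A candidate with $\Delta(J)>\epsilon$ is likely to have a large signal.

**Lemma 8 (Step 1)** *A fixed set $J'$ defeats $J^*$ with probability at most $e^{-L}$.*

To see this, condition on all the points and on the training labels, which fixes $f$. Since $\theta$ is constant on $J^*$-classes, $\langle f,\theta\rangle=0$. The labels in $Q$ are independent signs with mean vector $\theta$, so Hoeffding's inequality gives the lemma.

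**Lemma 9 (Step 2)** *Condition on the unlabelled points. If $N\le2s$ and $\Sigma_J\ge100\big(L+\sqrt{L\min(m,2s)}\big)$, then $J^*$ defeats $J$ with probability at least $1-3e^{-L}$.*

**Lemma 10 (Step 3)** *Let $\Gamma=\min\{s\epsilon^2,\ s^4\epsilon^4/m^3\}$. If $\Delta(J)>\epsilon$, then for $\mathrm{Poi}(s)$ examples, $\Pr[\Sigma_J\le c\Gamma]\le e^{-c\Gamma}$, where $c>0$ is an absolute constant.*

Lemmas 9 and 10 are proved in Appendices A and B. To combine them, we check that
$$\Gamma\ge\tfrac C2\big(L+\sqrt{L\min(m,s)}\big).\tag{2}$$
The term $s\epsilon^2$ is at least $C(L+\sqrt{Lm})$. If $L\ge m$, then $s\ge m/\epsilon^2$, so $\Gamma=s\epsilon^2$. Suppose instead that $L<m$, so that $L\le\min(m,s)$. There are two cases:

- If $s\ge Cm^{6/7}L^{1/7}\epsilon^{-8/7}$, then $s^4\epsilon^4/m^3\ge C\sqrt{Ls}$.
- If $s\ge Cm^{7/8}L^{1/8}/\epsilon$, then $s^4\epsilon^4/m^3\ge C\sqrt{Lm}$.

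This proves (2).

For large $C$ we have $\Pr[N>2s]\le0.01$. By (2), the three lemmas, and a union bound, the following holds except with probability $0.01+5e^{\ell-L}<0.03$: no set defeats $J^*$, and $J^*$ defeats every $J$ with $\Delta(J)>\epsilon$. On this event $\mathcal C$ never becomes empty.

Each deletion removes at least a $1/40$ fraction of $\mathcal C$, so there are at most $40\ell+1$ rounds. By Hoeffding's inequality and a union bound, with probability $0.99$ the draws in every round estimate the fraction of $\mathcal C$ defeated by each rival to within $1/80$. When the algorithm stops, $J^*$ therefore defeats less than a $1/40+2/80=1/20$ fraction of $\mathcal C$. The total failure probability is at most $0.03+0.01+0.05$.

Each round makes $O\big(\ell\binom nk\big)$ calls to Algorithm 1. Each call takes $O(ks\log s)$ operations by sorting. ■

## 3. Testing junta distributions

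We use the constant-distance case of the general tester of Canonne et al. (2018). Let $d\ge2$, and consider a distribution on $\{\pm1\}\times[d]\times[m]$. With
$$O\big(m^{6/7}d^{2/7}+m^{3/4}d^{1/2}+m^{2/3}d^{2/3}\big)$$
samples, their tester decides with probability $2/3$ whether the first two coordinates are independent given the third, or the distribution is at a given constant total variation distance from all such distributions. The middle term is a weighted geometric mean of the other two, with weights $7/16$ and $9/16$, so it can be dropped.

**Proof of the upper bound in Theorem 5** For each $k$-set $J$, apply this tester to $(b,x^{([n]\setminus J)},x^{(J)})$, with $m=2^k$ and $d=2^{n-k}$. If $\mathcal D$ is a junta on $J$, conditional independence holds. If $J$ is not $\epsilon$-valid, Lemma 6 shows that the law is $\epsilon/8$-far from conditional independence. Take a majority over $O(n)$ independent batches, shared by all $J$, and accept if some $J$ passes. A union bound over the at most $2^n$ sets completes the proof. ■

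## 4. Lower Bounds

An *instance* consists of a measure $\nu$ on $\mathcal X^n$ of total mass $M\ge1$ and a function $\theta$ with $|\theta|\le1/3$ and $\sum_x\nu(x)\theta(x)=0$. With $\mu=\nu/M$, Equation (1) defines distributions satisfying $\frac12\mathcal U\le\mathcal D\le2\,\mathcal U$.

Consider an algorithm that takes at most $s\ge1$ samples from each distribution, and put $T=100s$. The *data* contain each pair $(x,b)$ an independent $\mathrm{Poi}\big(T\nu(x)(1+b\theta(x))/2\big)$ number of times. Each label occurs $\mathrm{Poi}(TM/2)$ times. In random order, the points carrying that label are independent samples from $\mathcal D$ or from $\mathcal U$. By Chebyshev's inequality, the data suffice to run the algorithm except with probability $0.05$.

### 4.1. Hiding many features in one junta

Let $q=|\mathcal X|$, $m=q^k$, and $\ell=k\ln(n/K)$. Put $t=\lceil k/2\rceil$ and $g=\lfloor(n-k+t)/t\rfloor$, so that $gt\ge n/2$.

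Choose disjoint sets of coordinates $G_0,G_1,\dots,G_t$, with $|G_0|=k-t$ and $|G_j|=g$ for $j\ge1$. All other coordinates are held constant. Since $q^{k-t}\ge t$, there are disjoint sets $B_1,\dots,B_t\subseteq\mathcal X^{G_0}$, each of size $\lfloor q^{k-t}/t\rfloor\ge q^{k-t}/(2t)$. Fix an injection $\phi:[\lfloor q/2\rfloor]\times\{\pm1\}\to\mathcal X$.

An *address of type $j$* is a tuple $z=(c_0,\dots,c_t)$ with $c_0\in B_j$, $c_j\in[\lfloor q/2\rfloor]$, and all other entries in $\mathcal X$. Every type has the same number $A$ of addresses, and
$$A\ge\frac{q^{k-t}}{2t}\cdot\frac q3\cdot q^{t-1}=\frac m{6t}.$$
For such an address and $y\in\{\pm1\}^g$, define the point $x(z,y)$ as follows.

- On $G_0$ it equals $c_0$.
- On $G_j$ it equals $(\phi(c_j,y_1),\dots,\phi(c_j,y_g))$.
- On every other $G_{j'}$, all its coordinates equal $c_{j'}$.

The map $(z,y)\mapsto x(z,y)$ is injective.

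For $I=(i_1,\dots,i_t)\in[g]^t$, call the $i_j$-th coordinate of $G_j$ *hidden*. The coordinates in $G_0$ and the $t$ hidden coordinates determine the type $j$, the address $z$, and the bit $y_{i_j}$. So an instance supported on these points is a $k$-junta whenever $\theta$ depends only on $(z,y_{i_j})$. Flipping $y_{i_j}$ changes only the hidden coordinate of $G_j$.

Call such an instance *revealing* if every $\epsilon$-valid set contains more than $t/2$ hidden coordinates.

**Lemma 11** *Suppose that for each $I$ there is a random $k$-junta instance that is revealing with probability at least $0.9$. Let $P_I$ be the law of its data, averaged over the instance. If some $\epsilon$-selector uses $s$ samples and outputs at most $K$ features, then $\max_I\mathrm{KL}(P_I\|P_0)=\Omega(\ell)$ for every fixed law $P_0$.*

**Proof** Choose $I$ uniformly. On data from $P_I$, the output contains more than $t/2$ hidden coordinates with probability at least $2/3-0.05-0.1>1/2$.

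On data from $P_0$, the output is independent of $I$. Given the output, the number of hidden coordinates in it is a sum of independent indicators with mean at most $K/g$. By the Chernoff bound, it exceeds $t/2$ with probability at most
$$\left(\frac{2eK}{gt}\right)^{t/2}\le\left(\frac{4eK}n\right)^{t/2}\le\left(\frac Kn\right)^{t/4}=:\pi<0.3,$$
where we used $n/K\ge128>16e^2$. The data processing inequality gives
$$\mathrm E_I\,\mathrm{KL}(P_I\|P_0)\ge\frac12\ln\frac1{4\pi(1-\pi)}=\Omega(\ln(1/\pi))=\Omega(\ell).\qquad■$$

### 4.2. Lower bound for finding the relevant features

Theorem 3, with $\epsilon_0=1/50000$, follows from the next two lemmas. Both assume its hypotheses and concern a selector that uses $s$ samples.

**Lemma 12** $s=\Omega\big((\sqrt{m\ell}+\ell)/\epsilon^2\big)$.

**Proof** Let $\nu$ be the uniform distribution on the points $x(z,y)$. Put $\eta=10\epsilon$, choose independent fair signs $\sigma_z$, and set $\theta=\eta\sigma_zy_{i_j}$ on addresses of type $j$. If $J$ misses at least $t/2$ hidden coordinates, every function $h$ of $x^{(J)}$ has $\mathrm E|\theta-h|\ge\eta/2>4\epsilon$. By Lemma 6(b), the instance is revealing.

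Let $P_0$ be the law of the data when $\theta=0$. The addresses produce independent data, and each receives $r\sim\mathrm{Poi}(\beta)$ examples, where $\beta=T/(tA)$. For one address, the second moment of the likelihood ratio is
$$\mathrm E_{\sigma,\sigma',r}(1+\eta^2\sigma\sigma')^r=\cosh(\beta\eta^2).$$
Therefore
$$\mathrm{KL}(P_I\|P_0)\le tA\ln\cosh(\beta\eta^2)\le\min\{T\eta^2,\ 3T^2\eta^4/m\}.$$
By Lemma 11, both terms of the minimum are $\Omega(\ell)$. ■

**Lemma 13** $s=\Omega\big(\min\{m^{6/7}\ell^{1/7}\epsilon^{-8/7},\ m^{7/8}\ell^{1/8}\epsilon^{-1}\}\big)$.

**Proof** If $m\le10^4\ell$, this follows from Lemma 12. So assume $m>10^4\ell$, and note that $\ell\ge t$.

**The construction.** Group the addresses of each type into $\lfloor(A-1)/2\rfloor$ pairs, called *cells*. The total number $F$ of cells satisfies $F\ge m/24\ge400\ell$. Within a cell, a sign $u$ identifies the address. Give one point at an unused address weight $1$ and $\theta=0$, so that $M\ge1$.

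Put $\eta=50000\epsilon\le1$, $a=1/10$, and $p=\frac12\min\{1,T/F\}$. Let $\Lambda$ take the values $-1,0,2$ with probabilities $\frac13,\frac12,\frac16$. Then
$$\mathrm E\Lambda^2=\mathrm E\Lambda^3=1.\tag{3}$$
The cells are set up independently.

- With probability $p$, a cell is *heavy*: it has weight $1/T$ and parameter $\lambda=1$.
- Otherwise it is *light*: it has weight $\eta/F$, and $\lambda$ is a fresh copy of $\Lambda$.

Each cell also draws independent fair signs $\sigma,\tau_1,\dots,\tau_g$. For a cell of type $j$, write $i=i_j$. A labelled example $(u,y,b)$ in the cell has the law
$$2^{-g-2}(1+\lambda\psi)\prod_{i'\ne i}(1+a\tau_{i'}y_{i'}),\qquad\psi=(1+a\sigma ub)(1+a\tau_iy_i)-1.\tag{4}$$
This is a probability distribution, since $\psi$ has mean zero under uniform signs and $0.62\le1+\lambda\psi\le1.42$. It gives
$$\theta=\frac{\lambda a\sigma u\,(1+a\tau_iy_i)}{1+\lambda a\tau_iy_i}.$$
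Thus $|\theta|<1/3$, and $\theta$ depends only on the address and $y_i$. It has mean zero in each cell, because it is odd in $u$ while $\nu$ does not depend on $u$. So we have a $k$-junta instance.

**The instance is revealing.** Call a cell *active* if $\lambda\in\{-1,2\}$. In an active cell, flipping $y_i$ changes $\theta$ by
$$\frac{2a^2|\lambda(1-\lambda)|}{1-\lambda^2a^2}\ge0.04.$$
Both values of $y_i$ have probability at least $0.4$ given $u$ and the other bits of $y$. So if $h$ ignores the hidden coordinate of $G_j$, the mean of $|\theta-h|$ on this cell is at least $0.016$.

Each cell is active with probability at least $1/4$. By the Chernoff bound, every family of at least $t/2$ types contains at least $F/16$ active cells, except with probability $2^te^{-F/64}\le0.01$. The heavy cells have expected total weight at most $1/2$, so $M\le12$ except with probability $0.05$.

On these two events, suppose $J$ misses at least $t/2$ hidden coordinates. Then every function $h$ of $x^{(J)}$ satisfies
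$$\mathrm E|\theta-h|\ge\frac F{16}\cdot\frac\eta F\cdot\frac{0.016}{12}>4\epsilon.$$
By Lemma 6(b), the instance is revealing with probability at least $0.94$.

**The divergence.** Let $P_0$ be the law of the data when $\lambda=1$ in all cells, including the light ones. For $\lambda=1$, the expression in (4) does not depend on $i$. Hence $P_0$ does not depend on $I$.

Consider a cell that receives $r$ examples. Let $\omega_r$ be their joint law for $\lambda=0$, averaged over the signs. For general $\lambda$, their density with respect to $\omega_r$ is
$$R_\lambda=\mathrm E_{\sigma,\tau_i}\big[(1+\lambda\psi_1)\cdots(1+\lambda\psi_r)\big],$$
where $\psi_1,\dots,\psi_r$ are the values of $\psi$ at the examples. This is a polynomial in $\lambda$ of degree at most $r$. Its linear coefficient vanishes, because $\mathrm E_{\sigma,\tau_i}\psi=0$. By (3),
$$\mathrm ER_\Lambda=R_1\qquad\text{for }r\le3.\tag{5}$$
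For every $r$ we have $|\mathrm ER_\Lambda-R_1|\le1.42^r$ and $R_1\ge0.81^r$.

Let $\beta=T\eta/F$. If $\beta>1$, then $T>F/\eta\ge F^{7/8}\ell^{1/8}/\eta$ and we are done. So assume $\beta\le1$.

On lists of length $r$, the two laws of the cell's data differ by at most $(\beta^r/r!)\,1.42^r\,\omega_r$. The heavy case alone gives $P_0$ mass at least $(pe^{-1}/r!)\,0.81^r\,\omega_r$. The $\chi^2$-divergence for one cell is therefore at most
$$\frac ep\sum_{r\ge4}\frac{(3\beta^2)^r}{r!}\le\frac{e^4\beta^8}p.\tag{6}$$
The cells are independent and $\mathrm{KL}\le\chi^2$, so
$$\mathrm{KL}(P_I\|P_0)\le2e^4\max\left\{\frac{T^7\eta^8}{F^6},\ \frac{T^8\eta^8}{F^7}\right\}.$$
By Lemma 11, one of the two terms is $\Omega(\ell)$. Solving for $T$ proves the lemma. ■

### 4.3. Lower bound for testing

**Proof of the lower bound in Theorem 5** Identify the alphabet with $\{\pm1\}$. We may assume that $n$ is large. We use two constructions with a parameter $d$. The first has $d=n$. The second has $d=k$ and is needed only for $k\ge2n/3$, since otherwise $2^{(2n+4k)/7}\le2^{2n/3}$.

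A cell now consists of the points whose first $d$ coordinates lie in an antipodal pair $\{z,-z\}$, and the sign $u$ identifies the member of the pair. There are $F=2^{d-1}$ cells. We may assume $T\le F$, as otherwise the term being proved is already $O(T)$. Each cell independently is heavy, with weight $1/T$, with probability $p=T/(2F)$. Otherwise it is light, with weight $1/F$. Then $M\ge1$ always, and $M\le11$ with probability at least $0.95$.

Put $\beta=T/F$, and keep $a$ and $\Lambda$ from Lemma 13. Each cell draws a fair sign $\sigma$. Call a light cell *plain* if its weight is spread uniformly and $\theta=a\sigma u$.

**First construction.** Spread the weight uniformly in each cell. In the Yes instance, $\theta=0$ everywhere. In the No instance, heavy cells have $\theta=0$ and light cells are plain. The two laws agree on lists of at most one example from a cell. The calculation in (6), summed from $r=2$, bounds the total divergence by
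$$O(F\beta^4/p)=O(T^3/F^2).\tag{7}$$

**Second construction.** Write the last $n-k$ coordinates as $(v,y)\in[V]\times\{\pm1\}$, where $V=2^{n-k-1}$.

A heavy cell draws a uniform $v_0\in[V]$. In its examples, $u,y,b$ are independent fair signs. Independently of them, $v$ equals $v_0$ with probability $1/2$ and is uniform otherwise.

A light cell draws independent fair signs $\tau_1,\dots,\tau_V$ and has parameters $(\lambda,\gamma)$. With respect to the uniform law, its examples $(u,v,y,b)$ have density
$$1+\lambda\big((1+a\sigma ub)(1+\gamma a\tau_vy)-1\big).$$
The parameters are chosen by a fair coin in each cell:

- In the Yes instance, $(\lambda,\gamma)$ is $(1,1)$ or $(\Lambda,0)$.
- In the No instance, $(\lambda,\gamma)$ is $(\Lambda,1)$ or $(1,0)$.

In the Yes instance, $\theta=\lambda a\sigma u$ on light cells and $\theta=0$ on heavy cells. So it is a junta on $[k]$.

Let $R_{\lambda,\gamma}$ be the density of $r$ examples from a light cell, averaged over the signs. The No and Yes densities differ by
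$$\tfrac12(\mathrm ER_{\Lambda,1}-R_{1,1})-\tfrac12(\mathrm ER_{\Lambda,0}-R_{1,0}).$$
This is at most $1.42^r$ in absolute value, and it vanishes for $r\le3$ by the argument for (5). It also vanishes when the $r$ values of $v$ are distinct, because averaging over the $\tau_v$ then gives $R_{\lambda,1}=R_{\lambda,0}$.

Lists with a repeated value of $v$ have uniform measure at most $r^2/V$. On each such list, a heavy cell has density at least $V^{-1}(V/2)^22^{-(r-2)}=V2^{-r}$. As in (6), the total divergence is at most
$$\frac{eF}p\sum_{r\ge4}\frac{r^2\,(2\cdot1.42^2\beta^2)^r}{V^2\,r!}=O\left(\frac{T^7}{F^6V^2}\right).\tag{8}$$

**The No instances are far.** Flipping any one of the first $d$ coordinates matches the cells in pairs. Independently for each pair, with probability at least $1/32$, both cells are plain and $\theta$ takes opposite values on matched points. By the Chernoff bound and a union bound, with probability $1-o(1)$ each of these coordinates has $\Omega(F)$ such pairs. If also $M\le11$, every function $h$ that ignores one of these coordinates has $\mathrm E|\theta-h|=\Omega(1)$.

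The only $k$-set not yet covered is $[k]$ in the second construction. With probability $1-o(1)$, there are $\Omega(F)$ light cells with $\gamma=1$ and $\lambda\in\{-1,2\}$. As in Lemma 13, a function that ignores $y$ has mean error at least $0.016$ on each of them.

By Lemma 6(b), for a small enough constant $\epsilon$, each No instance has no $\epsilon$-valid $k$-set with probability at least $0.9$. A tester therefore distinguishes the Yes and No data with constant advantage. By Pinsker's inequality, the bounds (7) and (8) are $\Omega(1)$. They give $T=\Omega(2^{2n/3})$ and $T=\Omega(2^{(2n+4k)/7})$, respectively. ■

## Appendix A. Proof of Lemma 9

There are $H\le\min(m,2s)$ nonempty $J^*$-classes. For such a class $w$, let $N_w$ be its number of training examples and $Q_w$ its part of $Q$. The alternating split guarantees $|Q_w|\le N_w$. Write
$$\zeta:=\hat\theta-\theta=\sum_w\xi_w\,\frac{\mathbf 1_{Q_w}}{\sqrt{N_w}},$$
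where $\xi_w$ is $N_w^{-1/2}$ times the sum of the centred training labels in $w$.

The vectors $\mathbf 1_{Q_w}/\sqrt{N_w}$ are orthogonal and have norm at most $1$. The variables $\xi_w$ are independent and, by Hoeffding's lemma, subgaussian with variance proxy $1$. In particular, $\mathrm Ee^{\xi_w^2/4}\le\sqrt2$. Each of the following fails with probability at most $e^{-L}$.

1. $\langle\zeta,\Pi\theta\rangle\ge-\sqrt{2L\Sigma_J}$. By Bessel's inequality, the left side is subgaussian with variance proxy at most $\Sigma_J$.
2. $\|\zeta\|_2^2\le2H+4L$. Use $\|\zeta\|_2^2\le\sum_w\xi_w^2$ and apply Markov's inequality to $\exp(\sum_w\xi_w^2/4)$.
3. $\langle f,b-\theta\rangle\ge-\sqrt{2L}\,\|f\|_2$. Condition on the training labels and apply Hoeffding's inequality.

Suppose all three hold. Since $f=\Pi(\theta+\zeta)$, we have
$$\langle f,\theta\rangle=\Sigma_J+\langle\zeta,\Pi\theta\rangle,\qquad\|f\|_2\le\sqrt{\Sigma_J}+\sqrt{2H+4L}.$$
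Hence
$$\langle f,b\rangle-\sqrt{2L}\,\|f\|_2\ge\Sigma_J-3\sqrt{2L\Sigma_J}-2\sqrt{2L(2H+4L)}.$$
By the assumption on $\Sigma_J$, the two subtracted terms are at most $0.43\,\Sigma_J$ and $0.06\,\Sigma_J$. The right side is positive, so $J^*$ defeats $J$. ■

## Appendix B. Proof of Lemma 10

Write $Z=x^{(J)}$ and $W=x^{(J^*)}$, and use $\mu(z)$, $\mu(w)$, $\mu(z,w)$ for their marginal and joint probabilities. We ignore values of probability zero and regard $\theta$ as a function of $W$. For a value of either variable, let
$$\alpha(\cdot)=\frac{s\mu(\cdot)}{1+s\mu(\cdot)}.$$

**Independent representatives.** Realize the examples as a Poisson process on the time interval $[0,1]$. Those with $W=w$ arrive at rate $s\mu(w)$, independently for different $w$. For each $w$, divide time into $\lceil s\mu(w)\rceil$ equal *slots*. A slot is *full* if it contains at least two examples with $W=w$.

A Poisson variable of mean $\beta\le1$ is at least $2$ with probability at least $\beta^2/(2e)$. So the expected number of full slots of $w$ is at least $s\mu(w)\alpha(w)/(2e)$.

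The first two examples of a full slot are consecutive in their $J^*$-class, so exactly one of them lies in $Q$. Call it the slot's *representative*. For a slot $\iota$, let $Y_\iota$ be the $Z$-value of its representative, or $\bot$ if the slot is not full.

The variables $Y_\iota$ are independent. Indeed, the slots are full independently of one another, and the arrival times and $W$-values determine the representatives. Given these, the $Z$-values of the representatives are independent with laws $\mu(\cdot\mid w)$.

We have
$$\Sigma_J=\sum_z\ \min_{c\in\mathbb R}\sum_{i\in Q:\,Z_i=z}(\theta(W_i)-c)^2.$$
Let $\Sigma'$ be the same expression restricted to the representatives. Then $\Sigma'\le\Sigma_J$, and $\Sigma'$ is a function of the $Y_\iota$.

**The expectation.** If $r\ge1$ representatives have $Z=z$, their contribution to $\Sigma'$ is $1/(2r)$ times the sum, over ordered pairs, of the squared differences of their $\theta$-values. Conditioned on $Y_\iota=Y_{\iota'}=z$ for two distinct slots, the mean of $r$ is at most $2+s\mu(z)$. Jensen's inequality therefore gives
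$$\mathrm E\Sigma'\ge\sum_z\frac1{2(2+s\mu(z))}\sum_{w\ne w'}\frac{s\mu(z,w)\alpha(w)}{2e}\cdot\frac{s\mu(z,w')\alpha(w')}{2e}\,(\theta(w)-\theta(w'))^2.$$

Let $W'$ be a conditionally independent copy of $W$ given $Z$. Put $D=|\theta(W)-\theta(W')|\le2$ and $(\alpha_1,\alpha_2,\alpha_3)=(\alpha(Z),\alpha(W),\alpha(W'))$. The last bound implies
$$\mathrm E\Sigma'\ge\frac s{16e^2}\,\mathrm E[D^2\alpha_1\alpha_2\alpha_3].$$

By Jensen's inequality, $\delta:=\mathrm ED\ge\Delta(J)>\epsilon$. Each of $Z,W,W'$ takes at most $m$ values, and $1/\alpha=1+1/(s\mu)$. So $\mathrm E[D^{2/3}/\alpha_j]\le\delta^{2/3}+2m/s$ for $j=1,2,3$. Hölder's inequality with four equal exponents yields
$$\delta^4\le\mathrm E[D^2\alpha_1\alpha_2\alpha_3]\prod_{j=1}^3\mathrm E[D^{2/3}/\alpha_j].$$
Combining these estimates,
$$\mathrm E\Sigma'\ge\frac s{16e^2}\cdot\frac{\delta^4}{(\delta^{2/3}+2m/s)^3}\ge\frac\Gamma{432e^2}.\tag{9}$$

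**The lower tail.** We use the following inequality of McDiarmid and Reed (2006). Let $\Phi\ge0$ be a function of independent variables, and let $\Phi_\iota$ be a function of all but the $\iota$-th. If $0\le\Phi-\Phi_\iota\le1$ for all $\iota$ and $\sum_\iota(\Phi-\Phi_\iota)\le2\Phi$, then for $u>0$,
$$\Pr[\Phi\le\mathrm E\Phi-u]\le\exp\left(-\frac{u^2}{2(2\,\mathrm E\Phi+u/3)}\right).$$

Consider deleting a representative with value $\theta_\iota$ from a $J$-class of $r\ge2$ representatives with mean $\bar\theta$. This lowers $\Sigma'$ by
$$\frac r{r-1}(\theta_\iota-\bar\theta)^2=\frac{r-1}r(\theta_\iota-\bar\theta_{-\iota})^2\le4,$$
where $\bar\theta_{-\iota}$ is the mean of the others. Deleting a lone representative changes nothing. By the first expression, the decrements sum to at most $2\Sigma'$.

The inequality thus applies to $\Phi=\Sigma'/4$, with $\Phi_\iota$ obtained by setting $Y_\iota=\bot$. It gives
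$$\Pr[\Sigma'\le\mathrm E\Sigma'/2]\le e^{-\mathrm E\Sigma'/70}.$$
Together with (9), this proves the lemma. ■
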